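# A SHORT PROOF OF THE CHARACTERIZATION OF POSITIVE DEFINITE AND SEMIDEFINITE MATRICES BY QUADRATIC PROGRAMMING DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Mangasarian showed that the symmetric matrix $Q$ of a quadratic program is positive semidefinite if a Karush-Kuhn-Tucker point is locally optimal for both the program and its dual, provided that $x^TQx=0$ implies $Qx=0$ on the cone of critical directions. If both optima are strict, the proviso is unnecessary and $Q$ is positive definite. Their proof rests on a separately developed theory of conjugate cones. We give a direct proof which minimizes one Rayleigh-type quotient on a compact set and sets a gradient equal to zero. The same argument yields their other duality characterizations under their original hypotheses.

AMS (MOS) Subject Classifications: 90C20, 15A63

Key Words: Positive semidefinite matrices, quadratic programming, duality, Rayleigh quotient

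## 1. INTRODUCTION

Consider a quadratic program and its dual in the sense of Dorn [4]:

$$\text{Minimize } f(x):=\tfrac12 q(x)+p^Tx\quad\text{subject to } Ax\le b,\ Cx=d \tag{1a}$$

$$\text{Maximize } g(y,u,v):=-\tfrac12 q(y)-b^Tu-d^Tv\quad\text{subject to } Qy+A^Tu+C^Tv+p=0,\ u\ge0 \tag{1b}$$

All data are real, $Q$ is a symmetric $n\times n$ matrix, and $q(x):=x^TQx$. Classical duality theory assumes that $Q$ is positive semidefinite. Han and Mangasarian [8] proved converses, in which duality relations force this property. Their central result is Theorem 3.1 below. Our purpose is to prove it, and its companion results, by simpler means.

The only earlier proof known to us is that of [8]. It turns local optimality into second order conditions on two cones, and identifies one cone with the conjugate of the other, up to sign, by a theorem of the alternative. It then appeals to two conjugate cone theorems from [7], one for definite and one for semidefinite matrices. These rest in turn on a generalization of Moreau's polar decomposition. We replace this chain by the following lemma, whose proof uses no decomposition theorem, separation theorem or existence theorem for quadratic programs. We write $B_i$ for the $i$th row of $B$, $\|\cdot\|$ for the Euclidean norm, and $z_+$ for the vector with components $\max(z_i,0)$.

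**1.1 Lemma** (Dual direction of negative curvature) Suppose that $Q$ is not positive semidefinite, and let $B$ be a matrix such that

$$Bh\le0,\ q(h)\le0\ \Rightarrow\ Qh=0. \tag{2}$$

Then there exist $y$ and $w\ge0$ with $Qy+B^Tw=0$ and $q(y)<0$.

**Proof** We may assume that no row of $B$ can be deleted without destroying (2), since a deleted row can be given the weight $w_i=0$. Then

$$Bh\le0,\ q(h)\le0\ \Rightarrow\ h\in N:=\ker Q\cap\ker B. \tag{3}$$

Indeed $Qh=0$ by (2). Suppose that $B_ih<0$. If $q(x)\le0$ and $B_jx\le0$ for all $j\ne i$, then for large $t$ we have $B(x+th)\le0$ and $q(x+th)=q(x)\le0$, so that $Qx=Q(x+th)=0$. Thus row $i$ could be deleted, a contradiction.

By (3), the function $\varphi(x):=\|(Bx)_+\|^2$ is positive on the compact set

$$S:=\{x\in N^\perp \mid \|x\|=1,\ q(x)\le0\}.$$

This set contains an eigenvector of $Q$ with negative eigenvalue. Hence $q/\varphi$ attains a negative minimum $-\rho$ on $S$, say at $y$. Both $q$ and $\varphi$ are positively homogeneous of degree two and invariant under translation by $N$. Therefore $q+\rho\varphi\ge0$ wherever $q<0$, and this inequality is trivial elsewhere. Equality holds at $y$, so the gradient of the differentiable function $q+\rho\varphi$ vanishes there:

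$$Qy+\rho B^T(By)_+=0.$$

Take $w=\rho(By)_+$. □

By Farkas' lemma, the statement of Lemma 1.1 is equivalent to the nontrivial half of the semidefinite conjugate cone theorem of [7] for symmetric matrices and polyhedral cones. Our contribution is thus the proof, and its ingredients also have precedents. Making a form positive by adding a multiple of the squared residual of linear equations goes back to Finsler [5] and Debreu [3], and the quotient is a one-sided version of Debreu's. Anstreicher and Wright [1] treat the semidefinite case for equations. Bomze, Jeyakumar and Li [2] use the one-sided penalty for strictly copositive matrices. Dropping a constraint along a recession direction is a familiar device in existence proofs. The observation made here is that, at the *smallest* penalty parameter which works, stationarity supplies the required dual direction and its nonnegative multipliers together.

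The lemma is linked to the programs by the usual identity behind weak duality. If $x$ is feasible for (1a) and $(y,u,v)$ is feasible for (1b), then substituting $p=-Qy-A^Tu-C^Tv$ gives

$$f(x)-g(y,u,v)=\tfrac12q(x-y)+u^T(b-Ax). \tag{4}$$

A Karush-Kuhn-Tucker (KKT) point is a dual feasible $(\bar x,\bar u,\bar v)$ such that $\bar x$ is primal feasible and $\bar u^T(b-A\bar x)=0$. We then call $(\bar u,\bar v)$ a multiplier for $\bar x$. Because the constraints are linear, every local minimizer of (1a) has a multiplier [9]. At a KKT point, (4) gives

$$f(\bar x)=g(\bar x,\bar u,\bar v). \tag{5}$$

As in [8], we associate with such a point the index sets

$$J:=\{i\mid \bar u_i>0\},\qquad K:=\{i\mid A_i\bar x=b_i,\ \bar u_i=0\},\qquad I:=\{i\mid A_i\bar x<b_i\}.$$

Used as subscripts, they select rows or components.

The necessity parts of the theorems are classical convex duality, which we record next. No sufficiency proof depends on it.

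**1.2 Proposition** (Convex duality [4]) Let $Q$ be positive semidefinite.

(a) If $q(z)=0$ then $Qz=0$. No feasible value of $g$ exceeds a feasible value of $f$, and every KKT point is globally optimal for both programs.

(b) If both programs are feasible, then a KKT point exists.

(c) If $Q$ is positive definite, then (1b) is feasible. In that case, for any KKT point, $\bar x$ is the only solution of (1a), and every solution $(y,u,v)$ of (1b) has $y=\bar x$ and $u_I=0$.

**Proof** (a) A zero of $q$ minimizes $q$, so the gradient vanishes there. The rest follows from (5), since both terms on the right of (4) are nonnegative.

(b) The Frank-Wolfe theorem [6] states that a quadratic function bounded below on a nonempty polyhedron attains its infimum there. By (a) it applies to (1a), and the minimizer has a multiplier.

(c) The point $(-Q^{-1}p,0,0)$ is dual feasible. For any primal solution $x$ and dual solution $(y,u,v)$, the left side of (4) is zero by (a) and (5). Hence $x=y$ and $u^T(b-Ax)=0$. Take each of the two solutions in turn to be the one given by the KKT point. □

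Following [8], we treat equality constraints in Section 2, where the primal and dual optima need not be related to each other, and inequality constraints in Section 3. The two sections are independent.

## 2. EQUALITY-CONSTRAINED PROGRAMS

Without inequality constraints, the dual pair is

$$\text{Minimize } f(x)\quad\text{subject to } Cx=d \tag{6a}$$

$$\text{Maximize } g(y,v)=-\tfrac12q(y)-d^Tv\quad\text{subject to } Qy+C^Tv+p=0 \tag{6b}$$

**2.1 Theorem** (Characterization under equality constraints [8, Theorem 2.1]) Assume that (6a) is feasible.

(i) When (6b) is also feasible, $Q$ is positive semidefinite if and only if (6a) has a local minimizer, (6b) has a local maximizer, and

$$Ch=0,\ q(h)=0\ \Rightarrow\ Qh=0. \tag{7}$$

(ii) If (6a) has a strict local minimizer and (6b) has a strict local maximizer, then $Q$ is positive definite. The converse holds when the rows of $C$ are linearly independent.

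**Proof** (i) (Necessity) Apply Proposition 1.2 (a) and (b).

(Sufficiency) If $Ch=0$, the line through the local minimizer in the direction $h$ is feasible, and $f$ has second derivative $q(h)$ along it. Thus $q(h)\ge0$. Together with (7), this gives (2) for the matrix $B$ formed from the rows of $C$ and $-C$.

If $Q$ were not positive semidefinite, Lemma 1.1 would give $(y,s)$ with $Qy+C^Ts=0$ and $q(y)<0$. The line through the local maximizer in the direction $(y,s)$ is dual feasible, and $g$ has second derivative $-q(y)>0$ along it. This is impossible.

(ii) (Necessity) By Proposition 1.2 both programs have solutions, the primal solution $\bar x$ is unique, and every dual solution satisfies $y=\bar x$ and $C^Tv=-Q\bar x-p$. Linear independence determines $v$.

(Sufficiency) A polynomial of degree at most two with a strict local minimum has positive second derivative. So $q(h)>0$ whenever $Ch=0$ and $h\ne0$. Hence (7) holds, and $Q$ is positive semidefinite by (i). If $Qz=0$, moving in the direction $(z,0)$ preserves dual feasibility and the value of $g$. Strictness of the dual maximum forces $z=0$, so $Q$ is positive definite. □

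## 3. INEQUALITY-CONSTRAINED PROGRAMS

The main theorem concerns the pair

$$\text{Minimize } f(x)\quad\text{subject to } Ax\le b \tag{8a}$$

$$\text{Maximize } g(y,u)=-\tfrac12q(y)-b^Tu\quad\text{subject to } Qy+A^Tu+p=0,\ u\ge0 \tag{8b}$$

**3.1 Theorem** (Characterization under inequality constraints [8, Theorem 3.1]) Assume that (8a) is feasible.

(i) When (8b) is also feasible, $Q$ is positive semidefinite if and only if there is a KKT point $(\bar x,\bar u)$ such that $\bar x$ is a local minimizer of (8a), $(\bar x,\bar u)$ is a local maximizer of (8b), and

$$A_Jh=0,\ A_Kh\le0,\ q(h)=0\ \Rightarrow\ Qh=0. \tag{9}$$

(ii) If, for some KKT point, $\bar x$ is a strict local minimizer of (8a) and $(\bar x,\bar u)$ is a strict local maximizer of (8b), then $Q$ is positive definite. Conversely, if $Q$ is positive definite then a KKT point exists, and it has both properties provided that the rows of $A_J$ are linearly independent and some $z$ satisfies $A_Jz=0$, $A_Kz>0$.

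**Proof** (i) (Necessity) Apply Proposition 1.2 (a) and (b).

(Sufficiency) Form $B$ from the rows of $A_J$, $-A_J$ and $A_K$. If $Bh\le0$, then for small $t>0$ the point $x=\bar x+th$ is feasible and $\bar u^T(b-Ax)=0$. By local minimality, (4) and (5),

$$0\le f(\bar x+th)-f(\bar x)=\tfrac12t^2q(h). \tag{10}$$

Together with (9), this gives (2).

If $Q$ were not positive semidefinite, Lemma 1.1 would give, on combining the weights of $A_J$ and $-A_J$, vectors $y$ and $s$ with

$$Qy+A^Ts=0,\qquad s_K\ge0,\qquad s_I=0,\qquad q(y)<0.$$

Since $\bar u_J>0$, the point $(\bar x+ty,\bar u+ts)$ is dual feasible for small $t>0$. Since $\bar u_I=s_I=0$, we have $(\bar u+ts)^T(b-A\bar x)=0$. So (4) and (5) give

$$g(\bar x+ty,\bar u+ts)-g(\bar x,\bar u)=-\tfrac12t^2q(y)>0,$$

contrary to local maximality.

(ii) (Necessity) By Proposition 1.2 a KKT point exists, it solves both programs, and $\bar x$ is the only primal solution. Moreover every dual solution $(y,u)$ has $y=\bar x$ and $u_I=0$. Subtracting the dual constraints gives

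$$A_J^T(u_J-\bar u_J)+A_K^Tu_K=0.$$

Multiplication by $z^T$ shows that $u_K=0$, and linear independence then gives $u_J=\bar u_J$. So the dual solution is also unique.

(Sufficiency) The inequality in (10) is now strict for $h\ne0$. Hence (9) holds, and $Q$ is positive semidefinite by (i). If $Qh=0$, the points $(\bar x+th,\bar u)$ are all dual feasible and have the same value of $g$. Strictness of the dual maximum forces $h=0$, so $Q$ is positive definite. □

**3.2 Corollary** (Local optima are global [8, Corollary 3.2]) Let the KKT point $(\bar x,\bar u)$ be locally optimal for both (8a) and (8b).

(i) If (9) holds, then $Q$ is positive semidefinite and both optima are global.

(ii) If both optima are strict, then $Q$ is positive definite, both optima are global, and $\bar x$ is the only solution of (8a).

**Proof** Combine Theorem 3.1 with Proposition 1.2 (a) and (c). □

The example of minimizing $x_1x_2$ over $x\ge0$ is used in [8] to show that (9) is needed. It also shows the role of (9) in our proof. There $B=-\mathrm{Id}$, and at $x=(1,-\varepsilon)$ with $\varepsilon>0$ the quotient $q/\varphi$ equals $-2/\varepsilon$, so it has no minimum.

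The remaining results compare the values of the two objectives.

**3.3 Theorem** (Definiteness from optimal values [8, Theorem 3.5]) Let $\bar x$ be a strict local minimizer of (8a). If (8b) has exactly one global maximizer, and its value is at most $f(\bar x)$, then $Q$ is positive definite.

**Proof** Choose a multiplier $\bar u$ for $\bar x$. By (5), $(\bar x,\bar u)$ is the unique global maximizer of (8b). Apply Theorem 3.1 (ii). □

**3.4 Theorem** (Semidefiniteness from optimal values [8, Theorem 3.6]) Let $\bar x$ be a local minimizer of (8a), and $\bar u$ any multiplier for it. Then $Q$ is positive semidefinite if and only if (9) holds and $g\le f(\bar x)$ on the dual feasible set.

**Proof** Necessity is Proposition 1.2 (a). Conversely, by (5) the inequality says that $(\bar x,\bar u)$ is a global maximizer of (8b), and Theorem 3.1 (i) applies. □

The last result contains [8, Corollary 3.7], where $q(h)=0\Rightarrow Qh=0$ is required for all $h$. That unrestricted implication is necessary by Proposition 1.2 (a), but for sufficiency only recession directions matter.

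**3.5 Corollary** (Semidefiniteness from weak duality) Assume that (8a) and (8b) are both feasible. Then $Q$ is positive semidefinite if and only if $f(x)\ge g(y,u)$ for all feasible $x$ and $(y,u)$, and

$$Ah\le0,\ q(h)=0\ \Rightarrow\ Qh=0. \tag{11}$$

**Proof** Necessity is Proposition 1.2 (a). Conversely, the inequality bounds $f$ below and $g$ above on their feasible sets. If $Ah\le0$, the ray from a primal feasible point in the direction $h$ is feasible, so $q(h)\ge0$. With (11) this gives (2) for $B=A$. If $Q$ were not positive semidefinite, take $(y,w)$ from Lemma 1.1 and any dual feasible $(y_0,u_0)$. Then $(y_0+ty,u_0+tw)$ is dual feasible for all $t\ge0$, and its objective value $-\tfrac12t^2q(y)+O(t)$ tends to $+\infty$ with $t$, a contradiction. □
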